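# Gaussian Width Is the Price of Keeping the Pareto Front in Preference-Directed Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective ensemble under partial preferences can be modeled as a multi-objective bandit ordered by a cone with $M$ preference directions. Ma et al. (2026) bounded the pulls of a suboptimal action by $O(M\log T/\Delta_a^2)$ and asked for a geometric replacement of $M$ with matching lower bounds. A learner content with one optimal action can ignore the geometry, so we study learners that keep the whole Pareto front. We show that the right quantity is a squared *Gaussian width* $D_a$, and that it enters additively: $O((D_a+\log T)/\Delta_a^2)$ pulls suffice. For linearly independent directions, we prove a lower bound that matches up to a universal constant. It holds for Gaussian rewards with any covariance, and for bounded rewards with small margins. For arbitrary cones with bounded rewards, it loses at most a factor $(\log\log M)^2$. The same width determines the sample complexity of front identification and, for every polyhedral cone, the minimax regret of the worst-direction score. The lower bounds come from randomly thinning a majorizing-measure tree. This argument also determines the minimax risk of estimating the largest mean of any Gaussian vector.

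## 1 Introduction

Machine learning models are compared on many capabilities, and a user can often describe acceptable trade-offs without giving a single utility. Ma et al. (2026) encode such preferences by a polyhedral cone with $M$ directions and call the resulting problem *preference-directed multi-objective bandits* (PDMOB). Their algorithm PrefUCB has gap-weighted regret $O(\sum_a M\log T/\Delta_a)$. They leave open which geometric quantity should replace $M$, and whether a lower bound can match it.

The answer depends on what the learner must deliver. If one optimal action is enough, scalar UCB along one direction already removes $M$ (cf. Xu and Klabjan, 2023; Guan and Xu, 2026). That policy discards every other trade-off, which defeats the purpose of an ensemble. Recent work therefore also asks the learner to sample or recover the whole front (Xu, 2026; Elahi et al., 2026). Such a learner may drop an action only after checking that it loses in *every* direction, and here the geometry has a real cost.

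Existing methods do not determine this cost. Union bounds ignore how the directions overlap. Change-of-measure lower bounds treat one alternative at a time, so they miss the cost of searching for an advantage hidden in an unknown direction.

In this paper, we determine the cost in finite time. Our contributions are as follows:

- We define an *effective dimension* $D_a$, the squared Gaussian width of the directions weighted by their margins. A simple algorithm keeps the whole front and improves $M\log T$ to $D_a+\log T$ in both regrets, without knowing $D_a$ (Theorem 1).
- We prove lower bounds for arbitrary margin profiles. They match up to a universal constant for independent directions, and up to a doubly logarithmic factor in general (Theorem 2). The sample complexity of front identification follows (Corollary 1).
- We determine, for every polyhedral cone, the minimax regret of the worst-direction score with an arbitrary reference point (Theorem 3). We also show that no bias correction improves the worst-case error of the sample maximum of a Gaussian vector by more than a constant factor (Corollary 2).

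## 2 Problem Formulation

This section fixes the reward models, defines front-preserving policies, and explains the main obstacles. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,c_0,c_1$ are positive universal constants.

### 2.1 Preference Directions and Margins

Let $W\in\mathbb R^{M\times d}$ have rows $w_1,\dots,w_M$, and let $C=\{x:Wx\ge0\}$. There are $K\ge2$ actions. Action $a$ yields i.i.d. reward vectors with mean $r(a)$, independently of the other actions.

**Definition 1 (Reward Models).**

- In the *bounded model*, rewards have arbitrary laws on $[0,1]^d$, and the rows are scaled so that $\|w_k\|_1=1$. We set $\mathcal S=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$.
- In the *Gaussian model*, rewards have law $N(r(a),\Sigma/4)$ for a fixed $\Sigma\succeq0$, and the rows are scaled so that $w_k^\top\Sigma w_k=1$. We set $\mathcal S=\{\Sigma\}$.

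The bounded model and its normalization are those of Ma et al. (2026).

**Definition 2 (Gaps and Margins).** The gap of action $a$ is
$$\Delta_a=\max_{b\in[K]}\min_{k\in[M]}w_k^\top(r(b)-r(a))\ge0.$$
The front is $P^*=\{a:\Delta_a=0\}$, and its members are called optimal. For $a\notin P^*$, fix a maximizer $b=a^*$ and call $\mu_a=W(r(a^*)-r(a))$ the *margin vector* of $a$.

The action $a^*$ is optimal, since otherwise another action would improve all its margins. Under the separability assumption of Ma et al., $P^*$ is their set of Pareto $C$-optimal actions. We do not need that assumption.

### 2.2 Front-Preserving Multi-Objective Bandits

Let $N_a(T)$ count the pulls of $a$ in $T\ge K$ rounds. The indicator and gap-weighted regrets are
$$\mathcal R^{01}_T=\sum_{a\notin P^*}N_a(T),\qquad \mathcal R^{\rm gap}_T=\sum_{a\notin P^*}\Delta_aN_a(T).$$

**Definition 3 (Front Preservation).** A policy is *$\delta$-front-preserving* if, on every instance, each $a\in P^*$ satisfies $\Pr(N_a(T)\ge\lfloor T/K\rfloor)\ge1-\delta$.

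Thus no optimal action should receive less than its share under uniform sampling.

### 2.3 Core Challenges

- **One number may be easier to learn than $M$ numbers.** The learner needs only the sign of the smallest margin. Lower bounds for estimating all margins therefore do not apply. For example, the Euclidean norm of a standard Gaussian mean is a supremum of linear forms with Gaussian width of order $d^{1/2}$, yet it can be estimated with error $O(d^{1/4})$.
- **Directions overlap at many scales.** A packing argument captures one scale. A bound that is tight up to a constant must hide an advantage at all scales simultaneously.

## 3 Algorithm and Theory

We begin with the effective dimension, then give the algorithm and its guarantees.

### 3.1 The Effective Dimension of a Preference Cone

For a family $V=(v_1,\dots,v_M)$ in $\mathbb R^d$, put
$$\|x\|_V=\max_k|v_k^\top x|,\qquad \omega(V)=\max_{\Sigma\in\mathcal S}\ \mathbb E_{Z\sim N(0,\Sigma)}\|Z\|_V .$$

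**Definition 4 (Effective Dimension).** For $\mu\in(0,\infty)^M$, let $V_\mu=(w_k/\mu_k)_{k\le M}$ and
$$D(\mu)=\big(\min_k\mu_k\big)^2\,\omega(V_\mu)^2 .$$
Write $D_a=D(\mu_a)$, and write $D(W)=\omega(W)^2$ for the value at equal margins.

We have $2/\pi\le D_a\le D(W)\le2\log(2M)$. In the bounded model, also $D(W)\le2\log(2d)$, because $\|x\|_W\le\|x\|_\infty$. Directions with large margins are discounted.

In the bounded model, the width has a combinatorial meaning. Consider distinct indices $k_1,\dots,k_N$ and disjoint sets of objectives $I_1,\dots,I_N\subseteq[d]$ with $\sum_{i\in I_l}|v_{k_l,i}|\ge s$ for every $l$. Let $\psi(V)$ be the largest value of $s\sqrt{\log(eN)}$ over all such systems.

**Proposition 1.** *In the bounded model,*
$$\psi(V)\lesssim\omega(V)\lesssim\psi(V)\log\log(16\min\{M,d\}).$$

So directions add to the cost to the extent that they put weight on disjoint sets of objectives.

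### 3.2 Preference-Directed Elimination

Let $\hat r_n(a)$ be the average of the first $n$ rewards of $a$, and set $\ell=\log(2K^2\log_2(2T)/\delta)$.

> **Algorithm 1 (PrefElim).** Start with $A=[K]$. For $n=1,2,\dots$, until $T$ pulls have been made:
>
> 1. Pull each action in $A$ once.
> 2. If $n$ is a power of two, remove each $a\in A$ for which some $b\in A$ satisfies
> $$\min_k w_k^\top(\hat r_n(b)-\hat r_n(a))>\sqrt{\ell/n}.$$

The threshold does not depend on $M$. Removing an optimal action requires an error in one fixed direction, namely a direction in which that action is not beaten. This is the intersection–union principle (Berger, 1982), used within successive elimination (Even-Dar et al., 2006). The geometry affects only how long a suboptimal action survives.

### 3.3 Theoretical Results

**Theorem 1.** *In either model and for every $W$, PrefElim is $\delta$-front-preserving. With probability at least $1-\delta$, every $a\notin P^*$ satisfies*
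$$N_a(T)\le1+\frac{512(D_a+\ell)}{\Delta_a^2}.$$
*In particular, $\delta=1/T$ gives*
$$\mathbb E\mathcal R_T^{01}\lesssim\sum_{a\notin P^*}\Big(\frac{D_a+\log T}{\Delta_a^2}+1\Big),\qquad \mathbb E\mathcal R_T^{\rm gap}\lesssim\sum_{a\notin P^*}\Big(\frac{D_a+\log T}{\Delta_a}+\Delta_a\Big).$$

Our main result is the converse. Let $\lambda(W)$ be the largest $\lambda$ with $[-\lambda,\lambda]^M\subseteq W[-1,1]^d$. It is positive exactly when the rows are linearly independent.

**Theorem 2.** *Let $\delta\le1/16$ and $Q\subsetneq[K]$. For each $a\in Q$, prescribe a positive vector $\mu_a=Wu_a$, and write $\Delta_a=\min_k\mu_{a,k}$ and $D_a=D(\mu_a)$. In the bounded model, assume $\|u_a\|_\infty\le1/8$ and $\Delta_a\le c_1/\log(2M)$. Consider three cases:*

1. *Gaussian model and linearly independent rows. Set $\Lambda=1$.*
2. *Bounded model and all $\mu_{a,k}\le\lambda(W)/128$. Set $\Lambda=1$.*
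3. *Bounded model and arbitrary $W$. Set $\Lambda=(\log\log(16\min\{M,d\}))^2$.*

*Put*
$$H_a=\min\Big\{\frac TK,\ 1+\frac{D_a/\Lambda+\log(1/\delta)}{\Delta_a^2}\Big\}.$$
*For every $\delta$-front-preserving policy, each of the inequalities*
$$\mathcal R^{01}_T\ge c\sum_{a\in Q}H_a,\qquad \mathcal R^{\rm gap}_T\ge c\sum_{a\in Q}\Delta_aH_a$$
*holds with probability at least $1/3$ on some instance whose suboptimal set is $Q$ and whose margin vectors lie coordinatewise in $[\mu_a/2,\,33\mu_a]$.*

**Proof sketch.** Draw a random perturbation of the mean, too weak to be learned from the available samples. Its largest directional value is proportional to the width. Talagrand's theorem arranges the directions in a tree that accounts for this width. We sample a much thinner subtree, and call its leaves $J$. A typical perturbation is small on all of $J$. A perturbation conditioned to have its maximizer at a random leaf is large on $J$. Hypercontractivity shows that the two produce nearly the same data. Enlarging the margins outside $J$ by a constant factor makes the action dominated in the first case and optimal in the second. The policy must therefore keep pulling it. Full proofs are in the Appendix.

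**Remark 1.** Changing margins by constant factors changes $D_a$ and $\Delta_a$ by constant factors. Hence Theorems 1 and 2 match in cases 1 and 2 whenever the cap $T/K$ is inactive and either $\delta=1/T$ or $\delta\le1/(K\log T)$. The geometric term leads when $D_a\gg\log(1/\delta)$, so limits in which $\delta\to0$ with $W$ fixed cannot detect it.

Following Auer et al. (2016), a procedure is *$(\varepsilon,\delta)$-correct* if, on every instance, it returns a set $\hat P$ with $P^*\subseteq\hat P\subseteq\{a:\Delta_a\le\varepsilon\}$ with probability at least $1-\delta$.

**Corollary 1.** *Let the rows be linearly independent, $\delta\le\min\{1/16,1/K\}$, and $\varepsilon\le1$. In the bounded model, assume also $\varepsilon\le c\min\{\lambda(W),1/\log(2M)\}$. The optimal worst-case expected sample size of an $(\varepsilon,\delta)$-correct procedure is*
$$\asymp\ \frac{K\,(D(W)+\log(1/\delta))}{\varepsilon^2}.$$

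A user may instead target one part of the front through a known reference point $z\in\mathbb R^M$ (Wierzbicki, 1980). Define
$$\phi_z(a)=\min_k(w_k^\top r(a)-z_k),\qquad \mathcal R^z_T=\sum_a\big(\max_b\phi_z(b)-\phi_z(a)\big)N_a(T).$$
The worst-direction score behind PrefUCB is the case $z_k=\sum_i\min(0,w_{k,i})$.

To cover all horizons, we use a finite-sample width. In the Gaussian model, set $\omega_n=\omega$. In the bounded model, with independent uniform signs $\xi_i$, set
$$\omega_n(V)=\max_{x_1,\dots,x_n\in[-1,1]^d}\ \frac1{\sqrt n}\,\mathbb E\Big\|\sum_{i\le n}\xi_ix_i\Big\|_V .$$
By Lemma 1, $\omega_n\asymp\omega$ once $n\ge3072\log^2(2M)$.

**Theorem 3.** *In either model, for every $W$ and all $T\ge K\ge2$,*
$$\sup_z\ \inf_{\rm policy}\ \sup_{\rm instance}\ \mathbb E\mathcal R^z_T\ \asymp\ \min\big\{T,\ \omega_{\lceil T/K\rceil}(W)\sqrt{KT}\big\}.$$
*The instances are those whose scores differ by at most one, which is automatic in the bounded model.*

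The construction behind these bounds also has a consequence outside bandits.

**Corollary 2.** *For every covariance matrix $\Gamma$ and an observation $Y\sim N(\mu,\Gamma)$ in $\mathbb R^M$,*
$$\inf_{\hat m}\ \sup_{\mu\in\mathbb R^M}\ \mathbb E\big|\hat m(Y)-\max_k\mu_k\big|\ \asymp\ \mathbb E\max_k|Y_k-\mu_k|.$$

## 4 Examples

We evaluate the effective dimension for several cones in the bounded model.

| Preference directions | Number of rows | Order of $D(W)$ |
|---|---|---|
| One scalarization | $1$ | $1$ |
| Standard Pareto order | $d$ | $\log(2d)$ |
| Shared main objective, $w_k=(1-\alpha)e_0+\alpha e_k$ with $0<\alpha\le1$ | $M$ | $1+\alpha^2\log M$ |
| All averages of $q$ objectives | $\binom dq$ | $\log(ed/q)$ |
| Rows of a Hadamard matrix, divided by $d$ | $d$ | $1$ |

The lower bounds follow from Proposition 1. The first three upper bounds follow from the Gaussian maximal inequality. For the fourth, use $\|Z\|_W\le t+q^{-1}\sum_i(|Z_i|-t)_+$ with $t=\sqrt{2\log(ed/q)}$. For the fifth, use $\|Z\|_W\le\|Z\|_1/d$.

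The second and fifth cones differ only by an orthogonal transformation. Thus the angles between directions do not determine the cost under bounded rewards.

## 5 Related Works

**Multi-objective bandits with preferences.** Drugan and Nowé (2013) introduced Pareto regret together with fairness among optimal actions. Guan and Xu (2026) obtain a leading regret term free of $d$ by committing to one optimal action. Xu (2026) finds the optimal dependence on $T$ for balanced sampling, and Elahi et al. (2026) combine Bayesian regret bounds with recovery of the front. For identification, Auer et al. (2016) give upper and lower bounds that differ by logarithmic terms, including one in $d$. Ararat and Tekin (2023) and Karagözlü et al. (2024) treat general cones. Crepon et al. (2024), Shukla and Basu (2024), and Xue et al. (2026) study the limit $\delta\to0$. To our knowledge, none of these works determines the finite-confidence cost of the directions. Margin-weighted Gaussian widths appear earlier in linear pure exploration (Katz-Samuels et al., 2020).

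**Testing and estimating maxima.** For independent coordinates, the $\sqrt{\log M}$ barrier is classical (Ingster and Suslina, 2003; see also Chernozhukov et al., 2019). We use that single-spike argument in case 3 of Theorem 2. Lepski et al. (1999) show that norm estimation depends delicately on the norm. The closest precedent for our main construction is the use of random subclasses and metric entropy by Addario-Berry et al. (2010). Second-moment calculations on trees appear in Arias-Castro et al. (2008), and random superposition codebooks in soft covering (Cuff, 2013). Our new step is to sample such a codebook along Talagrand's partitions, which reduces the width by a fixed factor while leaving the law of the data almost unchanged.

## 6 Conclusion

For learners that keep the Pareto front, the number of preference directions is replaced by an additive squared Gaussian width. The same width governs front identification and reference-point regret. Two questions remain. We do not know whether the factor $\Lambda$ can be removed for linearly dependent directions with bounded rewards. Also, Theorem 2 is a worst-case statement near each margin profile. An instance in which an action has several different dominators can be easier, and we do not characterize that gain.

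# Appendix

## A Proofs of the Theorems and Corollaries

Besides standard comparison and concentration inequalities, we use two published results. In both, $\xi$ is a standard Gaussian vector or a vector of independent uniform signs. The letter $g$ always denotes a standard Gaussian vector.

**Generic chaining and majorizing measures** (Talagrand, 2021, Chapter 2). Let $(t_k)$ be a finite family of vectors. A sequence of successively finer partitions $(\mathcal A_j)_{j\ge0}$ of the index set is *admissible* if $|\mathcal A_0|=1$ and $|\mathcal A_j|\le2^{2^j}$. Its *cost* is $\max_k\sum_j2^{j/2}\operatorname{diam}A_j(k)$. Here $A_j(k)$ is the cell containing $k$, and distances are $\|t_k-t_{k'}\|_2$. For a universal constant $L$:

- some admissible sequence has cost at most $L\,\mathbb E\max_k\langle t_k,g\rangle$;
- $\mathbb E\max_{k,k'}|\langle t_k-t_{k'},\xi\rangle|$ is at most $L$ times the cost of any admissible sequence.

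**Hypercontractivity** (O'Donnell, 2014, Chapters 9 and 11). For $0\le\rho\le1$, let $T_\rho$ be the noise operator, which multiplies the degree-$i$ part of a function of $\xi$ by $\rho^i$. Then $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$. In particular,
$$\|T_\rho\mathbb 1_E\|_2^2\le\Pr(\xi\in E)^{2-2\rho^2}.\tag{1}$$

### A.1 Auxiliary Lemmas

In this subsection, $V$ is an arbitrary family and $R=\max_k\max_{\Sigma\in\mathcal S}(v_k^\top\Sigma v_k)^{1/2}$. In the bounded model, $R=\max_k\|v_k\|_1$. In both models, $\omega\ge R/2$, and $R=1/\min_k\mu_k$ when $V=V_\mu$.

**Lemma 1 (Regularity of Widths).**

(a) *If $m\le n$, then $\omega_m\le2\omega_n$. Also $\omega_n\ge R/2$.*

(b) *In the bounded model, $\mathbb E\|\sum_{i\le n}g_ix_i\|_V\le5\sqrt n\,\omega_n$ for all $x_i\in[-1,1]^d$.*

(c) *Always $\omega_n\le2\omega$. If $n\ge3072\log^2(2M)$, then $\omega_n\ge\omega/20$.*

*Proof.* Only the bounded model needs an argument. The function $B(n)=\sqrt n\,\omega_n$ is nondecreasing and subadditive. A sum of $q$ signs is symmetric and has mean absolute value at least $\sqrt{q/2}$, by Khintchine's inequality. Repeat each $x_i$ exactly $q_i$ times. Jensen's inequality and the contraction principle then give
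$$\mathbb E\Big\|\sum_i\xi_i\sqrt{q_i}\,x_i\Big\|_V\le\sqrt2\,B\Big(\sum_iq_i\Big).\tag{2}$$

For (a), use $m$ vectors and $q_i=\lfloor n/m\rfloor\ge n/(2m)$, and note that $\omega_1=R$.

For (b), condition on the values $|g_i|$ and take $q_i=\lceil g_i^2\rceil$. By contraction and (2), the left side of (b) is at most $\sqrt2\,\mathbb E(1+\sum_iq_i/n)B(n)\le3\sqrt2B(n)$.

For (c), replacing signs by Gaussians gives $\omega_n\le\sqrt{\pi/2}\,\omega$, since $n^{-1}\sum_ix_ix_i^\top\in\mathcal S$. Conversely, let $\Sigma$ attain $\omega$. Adding independent noise, we may assume its diagonal is one. For $Z\sim N(0,\Sigma)$ and $X=\operatorname{sign}(Z)$, the arcsine identity and the Schur product theorem give
$$\mathbb EXX^\top=\tfrac2\pi\arcsin[\Sigma]\succeq\Sigma/2,$$
where the arcsine is entrywise.

Draw $n$ copies $X_i$. For a difference $p$ of two vectors among the $\pm v_k$, let $\sigma_p^2=\mathbb E(p^\top X)^2$, with empirical version $\hat\sigma_p^2$. Since $(p^\top X)^2\le4R^2$, the multiplicative Chernoff bound gives
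$$\Pr(\hat\sigma_p^2\le\sigma_p^2/2)\le\exp\big(-n\sigma_p^2/(32R^2)\big).$$
Put $\zeta=32R^2\log(8M^2)/n$. By a union bound, some realization has $\sigma_p^2\le2\hat\sigma_p^2+\zeta$, and hence $p^\top\Sigma p\le4\hat\sigma_p^2+2\zeta$, for all $p$.

For $u\in\{\pm v_k\}$, compare $u^\top Z$ with $2n^{-1/2}\sum_ig_iu^\top X_i+\sqrt\zeta\,g'_u$, where the $g'_u$ are further independent standard Gaussians. The Sudakov–Fernique inequality and (b) give $\omega\le10\omega_n+\sqrt{2\zeta\log(2M)}$. Under the assumption on $n$, the last term is at most $R/4\le\omega/2$. ∎

**Lemma 2 (Concentration).** *For $x\ge0$,*
$$\Pr\big(\|\hat r_n(a)-r(a)\|_V>\omega_n/\sqrt n+x\big)\le e^{-2nx^2/R^2}.$$

*Proof.* In the bounded model, write each reward as $(\mathbf 1+x_i)/2$ with $x_i\in[-1,1]^d$. Symmetrization bounds the mean of the error by $\omega_n/\sqrt n$. McDiarmid's inequality applies with differences $R/n$. In the Gaussian model, the mean is $\omega/(2\sqrt n)$, and Gaussian concentration applies with Lipschitz constant $R/(2\sqrt n)$. ∎

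The next lemma is the core of the lower bounds.

**Lemma 3 (Random Thinning).** *There is a universal $\eta\in(0,1)$ with the following property. Let $\|t_k\|_2\le R$ for $k\in[M]$, and put $h=\mathbb E\max_k|\langle t_k,\xi\rangle|$. Assume $h\ge2000R>0$ and $\mathbb E\max_k|\langle t_k,g\rangle|\le5h$. Let $Y$ be generated from $\xi$ by a Markov kernel such that, for all measurable $E$,*
$$\mathbb E\big[\Pr(\xi\in E\mid Y)^2\big]\le\Pr(\xi\in E)^{2-\eta}.\tag{3}$$
*Then there are a nonempty $J\subseteq[M]$ and laws $\nu_0,\nu_1$ for $\xi$ such that:*

- *under both laws, $\max_{k\le M}|\langle t_k,\xi\rangle|\le2h$;*
- *under $\nu_0$, $\max_{k\in J}|\langle t_k,\xi\rangle|\le h/16$;*
- *under $\nu_1$, $\max_{k\in J}\langle t_k,\xi\rangle\ge h/4$;*
- *the two induced laws of $Y$ are within total variation $1/6$.*

*Proof.* Let $F=\max_k\langle t_k,\xi\rangle$. Let $\kappa(\xi)$ be the smallest maximizing index, and let $\pi$ be its law. Centering at $t_1$ and using symmetry gives $h\le R+2\mathbb EF$. A maximum of linear forms of length at most $R$ has variance at most $2R^2$, by the Efron–Stein or Gaussian Poincaré inequality. By Chebyshev's inequality, the event
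$$\mathcal E=\{F<h/4\}\cup\{\max_k|\langle t_k,\xi\rangle|>2h\}$$
has probability at most $10^{-3}$.

**Step 1: Sampling a tree.** Choose an admissible sequence $(\mathcal A_j)$ of cost at most $5Lh$. Fix a universal integer $s\ge1$ with $5L^22^{-s/2}\le1/2000$. Choose $j_1>s$ with $2^{2^{j_1}}\ge M$. We may assume that $\mathcal A_j$ consists of singletons for $j\ge j_1$.

Put $b_j=1$ for $j\le s$, and $b_j=2^{2^{j-s}}$ for $j>s$. Form a tree of depth $j_1$ in which each node at depth $j-1$ has $b_j/b_{j-1}$ children. Label the root by $[M]$. Given a parent with label $A\in\mathcal A_{j-1}$, label its children independently, choosing a cell $A'\in\mathcal A_j$ inside $A$ with probability $\pi(A')/\pi(A)$.

Each node at depth $j$ thus has label $A\in\mathcal A_j$ with probability $\pi(A)$. Let $k_l$ be the index labeling leaf $l$, and let $J$ be the set of these indices.

**Step 2: The leaves have small width.** For every labeling, the restriction of $\mathcal A_{i+s}$ to $J$ has at most $b_{i+s}$ cells. These restrictions, for $i\ge0$, form an admissible sequence of cost at most $2^{-s/2}\cdot5Lh$. Hence, for fixed $J$,
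$$\mathbb E\max_{k\in J}|\langle t_k,\xi\rangle|\le R+5L^22^{-s/2}h\le h/1000.$$
Let $\nu_0$ be the law of $\xi$ conditioned on $\mathcal E^c$ and on $\max_{k\in J}|\langle t_k,\xi\rangle|\le h/16$. By Markov's inequality, $\nu_0$ is within total variation $0.017$ of the original law.

**Step 3: Planting a leaf is undetectable.** Define
$$\tilde\nu=\frac1{b_{j_1}}\sum_l\operatorname{Law}(\xi\mid\kappa=k_l).$$
For $\pi(A)>0$, put $f_A(Y)=\Pr(\kappa\in A\mid Y)/\pi(A)$. Relative to its original law, $Y$ has density $f=b_{j_1}^{-1}\sum_lf_{\{k_l\}}$ under $\tilde\nu$.

Suppose two leaves have their last common ancestor at depth $j$, with label $A$. Given $A$, their labels are independent with law $\pi(\cdot\mid A)$. This also holds when the leaves coincide, because $A$ is then a singleton. Since $\sum_{k\in A}\pi(k\mid A)f_{\{k\}}=f_A$, the product of their densities has conditional mean $f_A^2$. Averaging over $A$ and $Y$, and using (3) and concavity, gives
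$$\sum_{A\in\mathcal A_j}\pi(A)\,\mathbb Ef_A^2\le\sum_{A\in\mathcal A_j}\pi(A)^{1-\eta}\le|\mathcal A_j|^\eta\le2^{\eta2^j}.$$

Two independent uniform leaves share their depth-$j$ ancestor with probability $1/b_j$. Therefore
$$\mathbb E_{\rm tree}\,\mathbb E(f-1)^2\le\sum_{j\ge0}\frac{2^{\eta2^j}-1}{b_j}.$$
For $\eta\le2^{-s-1}$, each term with $j>s$ is at most $2^{-2^{j-s-1}}$. By dominated convergence, the series tends to zero as $\eta\to0$. It depends only on $\eta$ and $s$, so a universal $\eta$ makes it at most $10^{-4}$. Then $\mathbb E_{\rm tree}\,\frac12\mathbb E|f-1|\le0.005$.

**Step 4: Fixing the tree.** The average of $\tilde\nu$ over labelings is the original law of $\xi$. So $\mathbb E_{\rm tree}\tilde\nu(\mathcal E)\le10^{-3}$, and some labeling satisfies
$$\tfrac12\mathbb E|f-1|+\tilde\nu(\mathcal E)\le0.006.$$
Fix it and put $\nu_1=\tilde\nu(\cdot\mid\mathcal E^c)$. Under $\nu_1$ we have $\kappa\in J$, so the maximum over $J$ equals $F\ge h/4$. The two laws of $Y$ are within total variation $0.017+0.006<1/6$. ∎

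A *perturbation* is a random vector $X$ whose mean we denote by $\theta$. In the bounded model it takes values in $[-1,1]^d$. In the Gaussian model it has law $N(\theta,4\Sigma)$.

We will twice use the following *two-point pair with parameter $\beta$*. Let $v_k$ attain $R$.

- In the bounded model, $X$ is a random sign times $\operatorname{sign}(v_k)$. The sign has mean $0$ or mean $\beta$, where $\beta\le1/2$.
- In the Gaussian model, $\theta=0$ or $\theta=\beta\Sigma v_k/R$.

The first law has $\theta=0$ and the second has $v_k^\top\theta=\beta R$. The KL divergence of the first from the second is $-\frac12\log(1-\beta^2)$ or $\beta^2/8$, respectively. Both are at most $\beta^2$.

**Lemma 4 (Hidden Advantage).** *Let $n\ge1$ and $0<\gamma\le c_0\,\omega_n(V)/\sqrt n$. There are a nonempty $J\subseteq[M]$ and priors $\Pi_0,\Pi_1$ on perturbation laws such that:*

- *under both priors, $\|\theta\|_V\le32\gamma$;*
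- *under $\Pi_0$, $\max_{k\in J}|v_k^\top\theta|\le\gamma$;*
- *under $\Pi_1$, $\max_{k\in J}v_k^\top\theta\ge4\gamma$;*
- *the mixtures $\int P^{\otimes n}\,d\Pi_0(P)$ and $\int P^{\otimes n}\,d\Pi_1(P)$ are within total variation $1/6$.*

*Proof.* It suffices to obtain one value $\gamma\gtrsim\omega_n/\sqrt n$. Smaller values follow by scaling $X$ down and, in the Gaussian model, adding independent noise to restore the covariance. Neither operation increases total variation.

Let $m=\lceil2n/\eta\rceil$ and $h=\omega_m\ge\omega_n/2$. If $h<2000R$, use the two-point pair with $\beta=1/(5\sqrt n)$ and $J=\{k\}$. Pinsker's inequality gives the claim with $\gamma=R/(20\sqrt n)$. Assume now that $h\ge2000R$.

*Bounded model.* Let $x_1,\dots,x_m$ attain $\omega_m$, and put $t_k=m^{-1/2}(v_k^\top x_i)_{i\le m}$. Given signs $\xi$, let $X=\xi_Ix_I$ with $I$ uniform on $[m]$. Let $Y$ record $n$ independent indices and their signs, and let $S$ be the set of indices drawn. Every $U\subseteq[m]$ satisfies $\Pr(U\subseteq S)\le(n/m)^{|U|}$. For any function $f$ of $\xi$, the Fourier expansion therefore gives
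$$\mathbb E\big[\mathbb E(f\mid Y)^2\big]=\sum_U\hat f(U)^2\Pr(U\subseteq S)\le\big\|T_{\sqrt{n/m}}f\big\|_2^2 .$$
So (1) implies (3). Lemma 1(b) supplies the hypothesis on the Gaussian width.

*Gaussian model.* Let $\xi$ be standard Gaussian, $t_k=\Sigma^{1/2}v_k$, and $\theta=\Sigma^{1/2}\xi/\sqrt m$. Generate the samples as $\Sigma^{1/2}Y_i$, where $Y_i=\xi/\sqrt m+2g_i$ for $i\le n$. The average of the $Y_i$ is sufficient for $\xi$, and its squared correlation with $\xi$ is at most $n/m$ in each coordinate. Again (1) implies (3).

In both models, $\|t_k\|_2\le R$, the samples are functions of $Y$, and $v_k^\top\theta=\langle t_k,\xi\rangle/\sqrt m$. Lemma 3 gives the claim with $\gamma=h/(16\sqrt m)$. ∎

### A.2 Main Proofs

**Proof of Theorem 1.** For each $a\in P^*$ and $b\ne a$, fix $k$ with $w_k^\top(r(b)-r(a))\le0$. At a given $n$, the empirical difference in this direction exceeds $\sqrt{\ell/n}$ with probability at most $e^{-\ell}$, by the Hoeffding or Gaussian tail bound. There are at most $K^2\log_2(2T)$ such tests. So with probability at least $1-\delta/2$, no optimal action is removed. Each sweep has at most $K$ pulls, which proves front preservation.

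For $a\notin P^*$, let $n$ be the smallest power of two with $n\ge256(D_a+\ell)/\Delta_a^2$. Apply Lemmas 1(c) and 2 to $V=V_{\mu_a}$. With probability at least $1-2e^{-\ell}$, both $b=a$ and $b=a^*$ satisfy
$$\|\hat r_n(b)-r(b)\|_V\le\frac{2\sqrt{D_a}+\sqrt\ell}{\Delta_a\sqrt n}\le\frac3{16}.$$
Then the $k$th empirical margin is at least $\frac58\mu_{a,k}>\sqrt{\ell/n}$ for every $k$. If $a^*$ is never removed, this gives $N_a(T)\le n$. The union bound over $a$ costs $2Ke^{-\ell}\le\delta/2$.

When $\delta=1/T$, the failure event adds at most one to each $\mathbb EN_a(T)$, and $\ell\lesssim\log T$. ∎

**Proof of Theorem 2.** Give all actions outside $Q$ a fixed law with mean $\frac12\mathbf 1$. Give $a\in Q$ the reward
$$\tfrac12\mathbf 1-u_a-y_a+\tfrac14X,$$
where $X$ is a perturbation and $y_a$ is a fixed vector. In the bounded model we will have $\|y_a\|_\infty\le1/8$, so this reward lies in $[0,1]^d$. With $V=V_{\mu_a}$, the $k$th margin of $\frac12\mathbf 1$ over $a$ is
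$$\mu_{a,k}\big(1+v_k^\top y_a-\tfrac14v_k^\top\theta\big).\tag{4}$$

We construct three pairs of priors, each with a sample size $n$. Under each null prior, the bracket in (4) lies in $[1/2,33]$ for all $k$. Under each alternative prior, it is negative for some $k$.

**Step 1: The confidence term.** Take $y_a=0$ and the two-point pair with $\beta=8\Delta_a$. The null brackets equal $1$, and one alternative bracket equals $-1$. For $n=\lfloor\log(1/\delta)/(256\Delta_a^2)\rfloor$, the KL divergence of $n$ samples is at most $\frac14\log(1/\delta)$.

**Step 2: The width term in cases 1 and 2.** Take $n=\lfloor(c_0/40)^2\omega(V)^2\rfloor$, and omit this pair if $n=0$. In the bounded model, $\omega(V)\ge1/(2\Delta_a)$, so a small enough $c_1$ ensures $n\ge3072\log^2(2M)$. Thus $\omega_n\ge\omega/20$ in both models, and Lemma 4 applies with $\gamma=2$.

Choose $y_a$ with $v_k^\top y_a=0$ on $J$ and $v_k^\top y_a=16$ outside $J$. This is possible because the rows are independent. In case 2 we can take $\|y_a\|_\infty\le16\max_k\mu_{a,k}/\lambda(W)\le1/8$.

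Under $\Pi_0$, the brackets lie in $[1/2,3/2]$ on $J$ and in $[1,33]$ outside $J$. Under $\Pi_1$, some bracket on $J$ is at most $-1$.

**Step 3: The width term in case 3.** Let $s$, $N$, $(k_l)$ and $(I_l)$ attain $\psi(V)$. Since $\psi(V)\ge1/\Delta_a$ and $N\le M$, a small enough $c_1$ ensures $s\ge16$. Let $x_l$ equal $\operatorname{sign}(v_{k_l})$ on $I_l$ and zero elsewhere. Take $y_a=0$ and $X=\sum_l\xi_lx_l$, with independent signs drawn afresh at each pull.

Under the null, the signs are uniform and all brackets equal $1$. Under the alternative, one index $l$ is chosen uniformly at the outset, and $\xi_l$ has mean $\beta=8/s$. Then $v_{k_l}^\top\theta\ge8$.

For $n=\lfloor\psi(V)^2/1920\rfloor$, we have $n\beta^2\le\log(eN)/30$. The $\chi^2$ divergence between the laws of the signs over $n$ pulls is
$$\frac{(1+\beta^2)^n-1}N\le\frac{(eN)^{1/30}-1}N\le\frac e{30}<\frac19 .$$
So the total variation is at most $1/6$. By Proposition 1, $\psi(V)^2\gtrsim D_a/(\Lambda\Delta_a^2)$.

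**Step 4: Combining the actions.** For each $a\in Q$, choose the available pair with the larger sample size $n_a$. Put $m_a=\min\{n_a+1,\lfloor T/K\rfloor\}$, so that $m_a\gtrsim H_a$. Let $\mathbb P_0$ describe the interaction when all actions are drawn independently from their null priors. Every such instance has the required suboptimal set and margins.

Let $\mathbb P_a$ use the alternative prior for $a$ alone. Then $a$ is the unique best action in some direction, so it is optimal. Front preservation gives $\mathbb P_a(E_a)\le\delta$ for $E_a=\{N_a(T)<m_a\}$.

The event $E_a$ is determined by the first $n_a$ rewards of $a$, the reward sequences of the other actions, and the policy's randomness. The last two are independent of the first and have the same law under $\mathbb P_0$ and $\mathbb P_a$. For the pairs in Steps 2 and 3, it follows that $\mathbb P_0(E_a)\le\delta+1/6$. For the pair in Step 1, data processing gives
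$$\mathbb P_0(E_a)\log(1/\delta)\le\log2+\tfrac14\log(1/\delta).$$
In every case, $\mathbb P_0(E_a)\le1/2$.

Take weights $p_a=1$ or $p_a=\Delta_a$. The ratio $\sum_ap_am_a\mathbb 1_{E_a^c}/\sum_ap_am_a$ lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with $\mathbb P_0$-probability at least $1/3$. The same holds on some single instance drawn from the prior. The true gaps of that instance are at least $\Delta_a/2$, which proves both regret bounds. ∎

**Proof of Corollary 1.** By Lemmas 1(c) and 2, $O((D(W)+\log(K/\delta))/\varepsilon^2)$ pulls of each action give $\|\hat r(a)-r(a)\|_W\le\varepsilon/4$ for all $a$, with probability at least $1-\delta$. Each empirical gap is then within $\varepsilon/2$ of the true gap. Return the actions with empirical gap at most $\varepsilon/2$.

For the lower bound, use the priors above with $|Q|=K-1$ and $\mu_a=4\varepsilon\mathbf 1$. All null gaps in $Q$ are at least $2\varepsilon$. Let $E_a$ be the event that the procedure stops after at most $n_a$ pulls of $a$ and omits $a$. Correctness gives $\mathbb P_a(E_a)\le\delta$, so $\mathbb P_0(E_a)\le1/2$ as in Step 4. Under $\mathbb P_0$, the procedure omits $a$ with probability at least $15/16$. It therefore pulls $a$ more than $n_a$ times with probability at least $7/16$. Sum over $a\in Q$. ∎

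**Proof of Theorem 3.** Let $n=\lceil T/K\rceil$. All widths are those of $W$, for which $R=1$.

**Step 1: Lower bound.** Apply Lemma 4 with $n'=\lceil3T/(2K)\rceil$ samples and $\gamma=\min\{1/16,\ c_0\omega_{n'}/\sqrt{n'}\}$. Use rewards $\frac12\mathbf 1-\frac14X$ and the reference point
$$z_k=\tfrac12w_k^\top\mathbf 1-8\gamma\,\mathbb 1\{k\notin J\}.$$
All scores lie in $[-8\gamma,8\gamma]$. The score is at least $-\gamma/4$ under $\Pi_0$ and at most $-\gamma$ under $\Pi_1$.

Fix a policy, and draw all actions independently from $\Pi_1$. Some action $a$ has $\mathbb EN_a(T)\le T/K$, so $\Pr(N_a(T)\le3T/(2K))\ge1/3$. Now draw this action from $\Pi_0$ instead. The event depends on at most $n'$ rewards of $a$, so it still has probability at least $1/6$. On it, at least $T/4$ pulls each lose at least $3\gamma/4$. The expected regret is thus at least $\gamma T/32$, and Lemma 1(a) gives the claimed order.

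**Step 2: Upper bound.** The bound $T$ is trivial. For the other bound, put $b=\sqrt n\,\omega_n$. Pull each action once. Afterwards maximize $\hat\phi_s(a)+b/s$, where $s$ is the current count of $a$ and $\hat\phi_s(a)$ is its empirical score. We use the regret decomposition of Audibert and Bubeck (2009).

Let $a^\circ$ have the best score. Put $e_s=\|\hat r_s(a^\circ)-r(a^\circ)\|_W$ and $U=\sup_s(e_s-b/s)_+$. The index of $a^\circ$ is always at least $\phi_z(a^\circ)-U$. The sequence $(e_s)$ is a reverse submartingale. Doob's inequality and Lemmas 1(a) and 2 give
$$\mathbb E\sup_{s\ge m}e_s^3\lesssim(\omega_n/\sqrt m)^3\qquad\text{for }m\le n.$$
Apply $(x-y)_+\le x^3/y^2$ on each dyadic block that starts below $n$. This yields
$$\mathbb EU\lesssim\frac{\omega_n}{\sqrt n}+\sum_{j:\,2^j<n}\frac{\omega_n^3}{2^{3j/2}}\Big(\frac{2^{j+1}}b\Big)^2\lesssim\frac{\omega_n}{\sqrt n}.$$

Let $G_a=\phi_z(a^\circ)-\phi_z(a)$. Actions with $G_a\le2U+\sqrt{K/T}$ contribute at most $2TU+\sqrt{KT}$ to the regret. Any other action is selected at count $s\ge1$ only if $s\le4b/G_a$ or $\hat\phi_s(a)\ge\phi_z(a)+G_a/4$. The latter requires a deviation in the one direction attaining $\phi_z(a)$, so it has probability at most $e^{-sG_a^2/8}$. Each action thus contributes at most a further $1+4b+8\sqrt{T/K}$ in expectation. Since $\omega_n\ge1/2$, the total is $O(\omega_n\sqrt{KT})$. ∎

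**Proof of Corollary 2.** The estimator $\max_kY_k$ gives the upper bound. For the lower bound, apply the Gaussian case of Lemma 4 with $n=1$, $\Sigma=\Gamma/4$, and $V$ the standard basis. That lemma uses no normalization of $V$. Take $\gamma=\frac{c_0}2\mathbb E\max_k|Y_k-\mu_k|$, which we may assume positive, and set $\mu_k=\theta_k-32\gamma\,\mathbb 1\{k\notin J\}$.

Then $\max_k\mu_k\le\gamma$ under $\Pi_0$, and $\max_k\mu_k\ge4\gamma$ under $\Pi_1$. Thresholding any estimator at $5\gamma/2$ gives a test whose two error probabilities sum to at least $5/6$. The worst-case risk is therefore at least $\frac{3\gamma}2\cdot\frac5{12}$. ∎

## B Proof of Proposition 1

**Lower bound.** Take a system attaining $\psi=\psi(V)$. Let $x_l$ equal $\operatorname{sign}(v_{k_l})$ on $I_l$ and zero elsewhere. The covariance of $Z=\sum_lg_lx_l$ lies in $\mathcal S$. Let $l^*$ maximize $|g_l|$. The cross terms vanish by sign symmetry, so
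$$\omega\ge\mathbb E\big[\operatorname{sign}(g_{l^*})\,v_{k_{l^*}}^\top Z\big]\ge s\,\mathbb E\max_l|g_l|\gtrsim\psi .$$

**Upper bound.** Absolute values, minima and maxima of vectors are taken coordinatewise. Let $m=\min\{M,d\}$. For $N\le m$, choose $N$ indices whose envelope $E_N=\max_l|v_{k_l}|$ has the largest $\ell_1$ norm. Assign each objective to an index attaining the envelope there. The assigned masses, sorted as $s_1\ge\dots\ge s_N$, satisfy $s_l\le\psi/\sqrt{\log(el)}$. In particular, $\|E_N\|_1\le N\psi$.

Replacing the last index by any unchosen $k$ increases the norm of the envelope by at least $\|(|v_k|-E_N)_+\|_1-s_N$. Maximality therefore gives
$$\|(|v_k|-E_N)_+\|_1\le\psi/\sqrt{\log(eN)}\qquad\text{for every }k.\tag{5}$$
Moreover, $E_m\ge|v_k|$ for all $k$, because $m$ indices suffice to attain the envelope of the whole family.

Let $N_j=\min\{m,2^{2^j}\}$ for $j=0,1,\dots$, stopping when $N_j=m$, and put $N_{-1}=1$. For a fixed $k$, define
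$$q_{-1}=|v_k|,\qquad p_j=\min\{q_{j-1},E_{N_j}\},\qquad q_j=q_{j-1}-p_j .$$
Then $q_j\le(|v_k|-E_{N_j})_+$ and $|v_k|=\sum_jp_j$. By (5) and $\|v_k\|_1\le\psi$, we have $\|p_j\|_1\le\psi/\sqrt{\log(eN_{j-1})}$.

Put $\tau_j=\sqrt{2\log(eN_j)}$, which is at most $2\sqrt{\log(eN_{j-1})}$. For $Z\sim N(0,\Sigma)$ with $\Sigma\in\mathcal S$,
$$p_j^\top|Z|\le2\psi+E_{N_j}^\top(|Z|-\tau_j)_+ .$$
The right side does not depend on $k$. Its mean is at most $3\psi$, since $\mathbb E(|Z_i|-\tau_j)_+\le e^{-\tau_j^2/2}\le1/N_j$. Summing over the $O(\log\log(16m))$ values of $j$ completes the proof. ∎
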